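# Polynomial-Time Causal Discovery in the s/c-Metric under Constant-Rate Test Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery can require exponentially many independence tests, and one wrong outcome can make the true Markov equivalence class unidentifiable. We show that approximate discovery escapes both obstacles when accuracy is measured in the s/c-metric of Wahl and Runge. Let the ground truth be any acyclic causal graph with $N$ observed nodes, of any density, with latent and selection variables allowed. Suppose that tests of every order are available, and that each has a fixed outcome which is wrong with probability at most a known constant $\eta<1/2$, independently of the others. We give a polynomial-time algorithm that, with probability at least $1-1/N$, returns a maximal ancestral graph, possibly with undirected edges, that implies no false separation and lies at s/c-distance $O(\log\log N/\sqrt N)$ from the truth. The distance still tends to zero if an adversary with a known budget of $2^{o(\sqrt N)}$ changes further outcomes. The proof rests on three structural results: an exact decoding rule for separation statements, an $O(\sqrt N)$ bound on their average sensitivity, and the fact that one common separator per separable pair, however chosen, certifies inclusion of two separation models.

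## 1 INTRODUCTION

Constraint-based methods such as PC (Spirtes et al., 1993) reconstruct a causal graph from conditional independence tests. Their guarantees assume that every test is answered correctly, and their running time is polynomial only under structural restrictions such as sparsity. For exact recovery, neither condition can simply be dropped. Dense graphs can require exponentially many tests (Zhang et al., 2024; Franquesa Monés et al., 2026), and two Markov equivalence classes can differ in a single test outcome.

Wahl and Runge (2024) proposed to judge an output graph by the separations it implies. Their *s/c-metric* is a weighted fraction of all separation statements on which two graphs disagree. Their cheaper *separation distances* check one separator per missing edge. These measures raise the question of what a discovery method can actually achieve in them. Can it come close to the truth in the s/c-metric in polynomial time, without sparsity, when a constant fraction of its tests is wrong?

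**Contributions.** We show that it can, for every acyclic graph with latent and selection variables, provided that tests of all orders are available and err independently at rates bounded below $1/2$ (Theorem 4.2). Errors are persistent, so repeating a test does not help. The proof has three structural ingredients, all for acyclic graphs.

- **Decoding.** If we give up the ability of a few nodes to block paths, every separation statement of the resulting graph can be computed from majority votes over the unreliable tests (Theorem 4.5). For a constant error rate, $O(\log\log N)$ nodes suffice.
- **Low sensitivity.** A random separation statement has $O(\sqrt N)$ pivotal nodes on average (Theorem 4.6). Giving up a few random nodes therefore costs little in the s/c-metric.
- **Separation distances certify inclusion.** For every choice of separators, the one-sided separation distance vanishes exactly when all separations of the output hold in the true graph (Theorem 4.8). Wahl and Runge derived necessary conditions for this distance to vanish, and characterized only the symmetrized case.

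## 2 NOTATION

We fix a set $V$ of $N\ge2$ observed nodes and abbreviate $S\cup\{w\}$ and $S\setminus\{w\}$ by $S+w$ and $S-w$.

A *causal graph* $\mathcal G$ over $V$ is a finite graph with directed and bidirected edges and no directed cycle. Besides $V$, it may contain latent nodes and a set $Z$ of selection nodes. This covers directed acyclic graphs (DAGs) and maximal ancestral graphs (MAGs). Cyclic graphs under $\sigma$-separation are covered through their acyclification, which has the same separations (Bongers et al., 2021).

A *walk* may repeat nodes and edges. An interior visit of a walk to a node is a *collider* if both edges have an arrowhead there. For $S\subseteq V$, the walk is *$S$-open at this visit* if the visit is a collider in $S\cup Z$ or a non-collider outside $S\cup Z$. The walk is *$S$-open* if this holds at all interior visits.

Distinct nodes $a,b\in V$ are *connected* given $S$ if an $S$-open walk joins them. Otherwise $S$ is a *separator*, and we write $a\bowtie_{\mathcal G}b\mid S$. For $a,b\notin S$ this is $m$-separation given $S\cup Z$ (see Lauritzen and Sadeghi, 2018). Every walk between $a$ and $b$ contains one without interior visits to $a$ or $b$, so it does not matter whether $S$ contains $a$ or $b$.

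As in Richardson and Spirtes (2002), a MAG may have undirected edges, with two tails, between nodes that receive no arrowhead. Replacing each edge $a-b$ by $a\to z\leftarrow b$, with a new selection node $z$, gives a causal graph with the same separations.

We use the following conventions.

- $\mathcal C$ is the set of *statements* $(a,b,S)$, where $\{a,b\}$ is an unordered pair and $S\subseteq V\setminus\{a,b\}$. The indicator $\iota_{\mathcal G}(a,b,S)$ is $1$ for a connection and $0$ for a separation, and $\mathcal C_{sep}(\mathcal G)=\iota_{\mathcal G}^{-1}(0)$.
- The distribution $\mu$ on $\mathcal C$ draws a uniform pair, a uniform size in $\{0,\dots,N-2\}$, and a uniform set $S$ of that size. The s/c-metric is
$$d_{s/c}(\mathcal G,\mathcal H)=\mu(\iota_{\mathcal G}\ne\iota_{\mathcal H}).$$
- $\mathcal H$ is *sound* for $\mathcal G$ if $\mathcal C_{sep}(\mathcal H)\subseteq\mathcal C_{sep}(\mathcal G)$.
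- A *sep-strategy* $\mathfrak S$ selects a separator for each non-adjacent pair of a MAG $\mathcal H$. The separation distance $d^{\mathfrak S}(\mathcal G,\mathcal H)$ is the normalized number of these separators that fail in $\mathcal G$.

## 3 EXISTING GUARANTEES

**Error-Free Tests.** Graphs of bounded degree can be learned with polynomially many tests (Claassen et al., 2013). For DAGs, $N^{O(s)}$ tests suffice and $2^{\Omega(s)}$ are necessary, where $s$ is the size of the largest undirected clique of the essential graph (Franquesa Monés et al., 2026). Shiragur et al. (2024) recover a coarse partition of an arbitrary DAG with $O(N^5)$ tests.

**Unreliable Tests.** Hyttinen et al. (2014) and Kook and Mogensen (2026) search for a graph that best fits conflicting outcomes, using exact solvers without a polynomial time bound. Faller and Janzing (2025) study which redundant tests can detect or correct errors. Harviainen et al. (2026) study exact identification under a bounded number of errors. We know of no polynomial-time guarantee for graphs of arbitrary density under a constant error rate.

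**Example 1.** Split $V$ into sets $M$ and $O$, and let $P\subseteq O$. List first $P$, then $M$, then $O\setminus P$. Let $\mathcal G_P$ be the DAG with all forward edges except those inside $M$. Its separations are exactly the statements $(a,b,S)$ with $a,b\in M$ and $S\cap O=P$.

For $|M|=2$, this graph differs from a complete DAG in one statement, so one error makes them indistinguishable. For large $M$, it shows that the choice of metric is essential. The following is a variant of the hidden-separator argument of Zhang et al. (2024).

**Proposition 3.1.** *Let $N\ge4$. For every randomized algorithm that makes at most $2^{N/2-2}$ error-free tests, there is a DAG on which, with probability at least $3/8$, the output has at least $\frac12\binom{\lfloor N/2\rfloor}{2}$ wrong adjacencies.*

Each wrong adjacency is counted by the structural Hamming distance and by every symmetrized separation distance. After normalization, none of these can be driven to zero with polynomially many tests.

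## 4 DISCOVERY FROM UNRELIABLE TESTS

The proofs are given in Appendices B and C.

**Definition 4.1.** Let $0<\gamma\le1/2$ and $k\ge0$. A *$(\gamma,k)$-unreliable oracle* for $\mathcal G$ is a table $\mathcal C\to\{0,1\}$ obtained from $\iota_{\mathcal G}$ in two steps. First, the entries are flipped independently, each with its own probability of at most $1/2-\gamma$. Then an adversary who sees the result changes at most $k$ entries. The table is fixed before the algorithm starts, and a *test* reads one entry.

**Theorem 4.2.** *There is a randomized algorithm with the following property. It is given $\gamma$, $k$, a number $0<\delta\le1/2$, and a $(\gamma,k)$-unreliable oracle for an unknown causal graph $\mathcal G$ over $V$. With probability at least $1-\delta$, it returns a MAG $\mathcal H$ over $V$, possibly with undirected edges, such that*
$$\mathcal C_{sep}(\mathcal H)\subseteq\mathcal C_{sep}(\mathcal G)\qquad\text{and}\qquad d_{s/c}(\mathcal G,\mathcal H)\le\frac{22\rho}{\sqrt N},$$
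*where*
$$\rho=O\Big(\log\log\frac N\delta+\log\frac{k+1}\gamma\Big).$$
*It makes $O(N^4\rho^2\gamma^{-2}\log^2(N/\delta))$ tests and runs in time polynomial in $N$, $1/\gamma$, $\log(1/\delta)$ and $\log(k+2)$.*

**Remark 4.3.** Independence can be replaced by a deterministic condition. A *subcube of dimension $j$* is a set $\{(a,b,S\cup T):T\subseteq Q\}$, where $|Q|=j$ and $Q$ is disjoint from $S\cup\{a,b\}$. Suppose that, for a known $j$, at most a fraction $1/2-\gamma$ of each such subcube is wrong. Then the theorem holds with $\rho=j+2$, however the errors are placed.

**Transparent Nodes.** By Example 1, individual statements of $\mathcal G$ cannot always be decoded. We decode those of a nearby graph instead.

**Definition 4.4.** For $R\subseteq V$, the causal graph $\mathcal G^R$ over $V$ is obtained as follows. Rename each $r\in R$ as a latent node $r^\circ$, keeping its edges. Then give $r^\circ$ two new children: a selection node and the observed node $r$.

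The nodes of $R$ can then no longer block a walk, whether as colliders or as non-colliders.

Fix a statement $(a,b,S)$. For distinct $u,v\in R\cup\{a,b\}$, define the *block*
$$B_{uv}=\big\{(u,v,(S\setminus R)\cup T):\ T\subseteq R\setminus\{u,v\}\big\}.$$
It is a subcube of dimension at least $|R|-2$.

**Theorem 4.5.** *The graph $\mathcal G^R$ is sound for $\mathcal G$. Moreover, let $D$ be any undirected graph on $R\cup\{a,b\}$ such that*

1. *$uv$ is an edge if all statements of $B_{uv}$ are connections of $\mathcal G$;*
2. *$uv$ is not an edge if all statements of $B_{uv}$ are separations of $\mathcal G$.*

*Then $a\bowtie_{\mathcal G^R}b\mid S$ if and only if $a$ and $b$ lie in different components of $D$.*

Nothing is required of blocks that contain both kinds of statement. A majority vote in each block therefore produces a valid $D$ whenever fewer than half of the votes in each block are wrong.

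**Sensitivity of Separation.** A node $w\in V\setminus\{a,b\}$ is *pivotal* for $(a,b,S)$ if $\iota_{\mathcal G}(a,b,S+w)\ne\iota_{\mathcal G}(a,b,S-w)$. Example 1 contains a statement with $N-2$ pivotal nodes. On average there are far fewer.

**Theorem 4.6.** *In every causal graph over $V$, the expected number of pivotal nodes of a statement drawn from $\mu$ is at most $\frac\pi2\sqrt{N-2}$.*

**Corollary 4.7.** *If $R$ is a uniformly random set of $\rho\le N/2$ observed nodes, then $\mathbb E\,d_{s/c}(\mathcal G,\mathcal G^R)\le5\rho/\sqrt N$.*

**Separation Distances as Certificates.** Soundness concerns exponentially many statements. It can be certified with one statement per pair, and the choice of that statement is irrelevant.

**Theorem 4.8.** *Let $\mathcal G,\mathcal H$ be causal graphs over $V$. Then $\mathcal H$ is sound for $\mathcal G$ if and only if every pair that has a separator in $\mathcal H$ has a common separator in $\mathcal G$ and $\mathcal H$. In particular, for every MAG $\mathcal H$ and every sep-strategy $\mathfrak S$,*
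$$d^{\mathfrak S}(\mathcal G,\mathcal H)=0\iff\mathcal C_{sep}(\mathcal H)\subseteq\mathcal C_{sep}(\mathcal G).$$

This is the stopping rule of the subroutine that turns decoded answers into a graph.

**Proposition 4.9.** *Given error-free access to $\iota_{\mathcal G}$ for a causal graph $\mathcal G$, and a list $\mathcal L$ of $m$ statements, a deterministic procedure* Fit *returns a MAG that is sound for $\mathcal G$ and agrees with $\mathcal G$ on $\mathcal L$. It makes $m+O(N^4)$ queries and runs in time polynomial in $N$ and $m$.*

**The Algorithm.** Put $m=\lceil N^{5/2}\rceil$, and let $q=O(N^4)$ be the resulting query bound of Fit. Set
$$J=\Big\lceil\log_2\frac3\delta\Big\rceil,\qquad t=\Big\lceil\frac8{\gamma^2}\ln\frac{3JqN^2}\delta\Big\rceil,\qquad\rho=2+\Big\lceil\log_2\max\Big\{t,\frac{4k}\gamma\Big\}\Big\rceil.$$
If $\rho>N/2$, return a complete DAG. Otherwise proceed as follows.

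1. Repeat $J$ times, independently:
   - Draw a uniform set $R\subseteq V$ of size $\rho$, and a list $\mathcal L$ of $m$ independent statements from $\mu$.
   - Run Fit on $\mathcal L$, answering each query by the component rule of Theorem 4.5. To build $D$, test $t$ statements drawn uniformly with replacement from each block. Insert the edge if more than half are reported as connections.
   - If Fit fails or exceeds its query or time bound, take a complete DAG as the result.
2. For each result $\mathcal H_j$, estimate $\mu(\mathcal C_{sep}(\mathcal H_j))$ by sampling, to within $N^{-1/2}$ and with total failure probability at most $\delta/3$. This needs no tests. Return the graph with the largest estimate.

## 5 CONCLUSION

Causal discovery in the s/c-metric is tractable without sparsity or causal sufficiency, and it tolerates independent test errors at any fixed rate below one half. By Proposition 3.1, no comparable result holds for the structural Hamming distance or for symmetrized separation distances.

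The guarantee is asymptotic, and its constants are not practical. The algorithm uses tests of high order. Tests computed from one data set have dependent errors, which our analysis covers only under a condition such as Remark 4.3. The output may contain undirected or bidirected edges even when the truth is a DAG, and the guarantee concerns its separations, not its edge marks. The optimal rate remains open, since Example 1 excludes only distances below order $N^{-3}$.

---

# Supplementary Materials

## A RELATED WORK

Janzing et al. (2023) treat a causal graph as a predictor of test outcomes and prove generalization bounds. Our sampling step is the counting argument of Blumer et al. (1987). Persistent query noise was studied by Goldman et al. (1993), and correcting an oracle through related queries goes back to Blum et al. (1993).

The proof of Theorem 4.6 adapts the classical bound on the total influence of monotone Boolean functions (O'Donnell, 2014). Separation is not monotone. The additional observation is that the direction in which a node acts is determined by its descendants.

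For particular separators, the conclusion of Theorem 4.8 follows from known pairwise Markov properties (Pearl and Meshkat, 1999; Lauritzen and Sadeghi, 2018). The latter authors show that arbitrary separators can fail when the ambient model is only a compositional graphoid.

Lemmas B.1–B.3 are versions of known facts (Claassen and Heskes, 2011; Sadeghi, 2017; Shiragur et al., 2024), which we prove for completeness. Fit learns from counterexamples in the manner of Angluin (1988), and builds graphs from partial orders as do Bernstein et al. (2020).

## B PROOFS

For $v\in V$ and $T\subseteq V$, write $v\rightsquigarrow T$ if a directed path with at least one edge leads from $v$ to $T\cup Z$. By acyclicity, this is equivalent to $v\rightsquigarrow T-v$. A set $W\subseteq V$ is *closed* if it contains every $v\in V$ with $v\rightsquigarrow W$.

Following an open walk from a tail to the next collider or endpoint gives:

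$(*)$ If an $S$-open walk between $a$ and $b$ has a tail at $v\in V$, then $v\rightsquigarrow S\cup\{a,b\}$.

The next three lemmas hold in every causal graph.

**Lemma B.1.** *Let $a,b,w\in V$ be distinct and $S\subseteq V\setminus\{a,b,w\}$.*

*(i) If $w$ is separated from $a$ or from $b$ given $S$, then $\iota(a,b,S)=\iota(a,b,S+w)$.*

*(ii) If both $S$ and $S+w$ separate $a$ and $b$, then $w$ is separated from $a$ or from $b$ given $S$.*

*Proof.* (i) Say $w\bowtie a\mid S$. A walk from $a$ to $b$ that is $S$-open or $(S+w)$-open avoids $w$, since its part up to the first visit to $w$ would be $S$-open. For walks avoiding $w$, the two notions of openness agree.

(ii) Otherwise, join $S$-open walks from $a$ to $w$ and from $w$ to $b$ that have no interior visits to $w$. The result is $(S+w)$-open if the junction is a collider, and $S$-open if not. ∎

**Lemma B.2.** *Suppose that $a\bowtie b\mid S$.*

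*(i) Let $E$ be the set of nodes of $V\setminus(S\cup\{a,b\})$ that are connected to both $a$ and $b$ given $S$. Then $V\setminus E$ is closed.*

*(ii) If $v\in S\setminus\{a,b\}$ is connected to both $a$ and $b$ given $S$, then $v\rightsquigarrow S\cup\{a,b\}$.*

*Proof.* (i) Suppose that a directed path leads from $w\in E$ to $(V\setminus E)\cup Z$, and stop it at its first node $z$ in that set. Append it to $S$-open walks from $a$ and from $b$ to $w$. This gives $S$-open walks from $a$ and from $b$ that end with an arrowhead at $z$.

If $z\in\{a,b\}$, one of them connects $a$ and $b$. If $z\in S\cup Z$, their concatenation does. In the remaining case $z\in E$. Each case is a contradiction.

(ii) Take $S$-open walks from $a$ and from $b$ to $v$. They cannot both end in an arrowhead, since their concatenation would be $S$-open. Now apply $(*)$. ∎

**Lemma B.3.** *Let $a,b,w\in V$ be distinct and $S\subseteq V\setminus\{a,b,w\}$. If $w\rightsquigarrow S\cup\{a,b\}$, then $\iota(a,b,S+w)\le\iota(a,b,S)$. Otherwise $\iota(a,b,S+w)\ge\iota(a,b,S)$.*

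*Proof.* If adding $w$ destroys a connection, then $w$ is a non-collider on an $S$-open walk between $a$ and $b$. So $w\rightsquigarrow S\cup\{a,b\}$ by $(*)$.

If adding $w$ destroys a separation, then $w$ belongs to the set $E$ of Lemma B.2, by Lemma B.1(i). The closed set $V\setminus E$ contains $S\cup\{a,b\}$, so $w\not\rightsquigarrow S\cup\{a,b\}$. ∎

**Proof of Proposition 3.1.** Take $|M|=\lfloor N/2\rfloor$ in Example 1, and run the algorithm on a complete DAG. By averaging, there is a set $P\subseteq O$ such that a test with $S\cap O=P$ occurs with probability at most $1/4$. Outside this event, the run on $\mathcal G_P$ is identical.

Let $\alpha$ be the probability that the output for the complete DAG joins at least half of the pairs in $M$. If $\alpha\le5/8$, the complete DAG proves the claim. Otherwise $\mathcal G_P$ does. ∎

**Proof of Theorem 4.5.** Call a walk of $\mathcal G$ *$S$-open outside $R$* if it is $S$-open at all interior visits to nodes not in $R$. We claim that $a$ and $b$ are connected given $S$ in $\mathcal G^R$ exactly when such a walk joins them in $\mathcal G$.

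Given such a walk, insert a detour through the selection child at every interior visit to a node $r^\circ$. At an endpoint $r\in R$, add the edge $r^\circ\to r$. The result is $S$-open in $\mathcal G^R$. Conversely, take an $S$-open walk of $\mathcal G^R$ and delete its visits to the new children. The visits outside $R$ are unchanged. This proves the claim, and soundness follows.

Suppose now that a walk from $a$ to $b$ is $S$-open outside $R$. We may assume that it has no interior visits to $a$ or $b$. Cut it at every visit to $R$. A piece with distinct ends $u,v$ has no interior node in $R\cup\{a,b\}$, so it is open for every statement of $B_{uv}$. Thus $uv$ is an edge of $D$, and $a,b$ lie in one component.

Conversely, take a path from $a$ to $b$ in $D$. Its interior nodes lie in $R$. For each of its edges $uv$, some statement of $B_{uv}$ is a connection. This gives a walk from $u$ to $v$ that is $S$-open outside $R$. The concatenation of these walks is again $S$-open outside $R$. ∎

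**Proof of Theorem 4.6.** Fix $a,b$ and put $n=N-2$. Since
$$\int_0^1\binom nj p^j(1-p)^{n-j}\,dp=\frac1{n+1},$$
we can draw $S$ by choosing $p$ uniformly in $(0,1)$ and including each of the $n$ nodes independently with probability $p$.

Fix $p$. Let $f(S)=\iota_{\mathcal G}(a,b,S)$, let $x_w$ be the indicator of $w\in S$, and let $I_w$ be the probability that $w$ is pivotal. Put $\sigma_w=-1$ if $w\rightsquigarrow S\cup\{a,b\}$, and $\sigma_w=1$ otherwise. The sign $\sigma_w$ depends only on the indicators of proper descendants of $w$. Define
$$\chi_w=\frac{\sigma_w\,(x_w-p)}{\sqrt{p(1-p)}}.$$

Each $\chi_w$ has mean $0$ and second moment $1$. For $u\ne w$, acyclicity lets us assume that $w$ is not a descendant of $u$. Then $\chi_u\sigma_w$ does not depend on $x_w$, so $\mathbb E[\chi_u\chi_w]=0$. The $\chi_w$ are therefore orthonormal.

Averaging over $x_w$ first and then applying Lemma B.3 gives
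$$\mathbb E[f\chi_w]=\sqrt{p(1-p)}\;\mathbb E\big[\sigma_w\big(f(S+w)-f(S-w)\big)\big]=\sqrt{p(1-p)}\;I_w.$$
Bessel's inequality for $f-\frac12$ yields $p(1-p)\sum_wI_w^2\le\frac14$. By Cauchy–Schwarz,
$$\sum_wI_w\le\frac{\sqrt n}{2\sqrt{p(1-p)}}.$$
The integral of the right-hand side over $p$ is $\frac\pi2\sqrt n$. ∎

**Proof of Corollary 4.7.** Let $r\notin\{a,b\}$ be non-pivotal for $(a,b,S)$. We show that $\mathcal G$ and $\mathcal G^{\{r\}}$ agree on this statement. For a connection of $\mathcal G$, this is soundness.

For a separation, Lemma B.1(ii) shows that $r$ is separated from $a$ or from $b$ given $S-r$. So a walk from $a$ to $b$ that is $S$-open outside $\{r\}$ cannot visit $r$. It would then be $S$-open, which is impossible.

Theorem 4.6 now gives, for every causal graph,
$$\sum_{r\in V}d_{s/c}(\mathcal G,\mathcal G^{\{r\}})\le2+\tfrac\pi2\sqrt{N-2}\le\tfrac52\sqrt N.$$
Draw $R$ one node at a time, and note that $(\mathcal G^{R'})^{\{r\}}=\mathcal G^{R'+r}$ for $r\notin R'$. Each new node is uniform among at least $N/2$ candidates. By the bound applied to $\mathcal G^{R'}$, it moves the graph by at most $5/\sqrt N$ in expectation. The triangle inequality finishes the proof. ∎

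**Proof of Theorem 4.8.** A sound graph clearly has common separators. We prove the converse in two steps.

*Step 1: any two separators of $a,b$ in $\mathcal H$ are joined by a sequence of separators in which consecutive sets differ in one node.* Let
$$S^*=\{v\in V\setminus\{a,b\}:v\rightsquigarrow\{a,b\}\text{ in }\mathcal H\}.$$
It suffices to transform each separator $S\subseteq V\setminus\{a,b\}$ into $S^*$. By Lemma B.3, we may first add the missing nodes of $S^*$ one at a time.

While $S\ne S^*$, choose $w\in S\setminus S^*$ without a proper descendant in $S\setminus S^*$. If $w\rightsquigarrow S^*\cup\{a,b\}$, then $w$ would belong to $S^*$. Hence $w\not\rightsquigarrow S\cup\{a,b\}$, and Lemma B.3 lets us remove $w$.

*Step 2: a shortest violating walk is open for all separators of its endpoints.* Suppose that $\mathcal H$ is not sound. Among all $(a,b,S)\in\mathcal C_{sep}(\mathcal H)$ and all $S$-open walks of $\mathcal G$ between $a$ and $b$, choose a shortest walk $\omega$.

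Let $S'$ be a separator of $a,b$ in $\mathcal H$ that differs from $S$ in one node $w$. By Lemma B.1(ii) we may assume $w\bowtie_{\mathcal H}a\mid S-w$. If $\omega$ visited $w$, its part from $a$ to the first such visit would be a shorter $(S-w)$-open walk. This contradicts minimality. So $\omega$ avoids $w$ and is $S'$-open.

The argument can now be repeated with $S'$. By Step 1, $\omega$ is open for every separator of $a,b$ in $\mathcal H$. This pair therefore has no common separator. ∎

**Proof of Theorem 4.2.** If $\rho>N/2$, the distance bound exceeds $1$, and a complete DAG is sound. Assume $\rho\le N/2$.

*Ideal runs.* Suppose first that Fit receives the exact answers of $\mathcal G^R$. Its output is sound for $\mathcal G^R$, and hence for $\mathcal G$. By Corollary 4.7 and Markov's inequality, $d_{s/c}(\mathcal G,\mathcal G^R)\le20\rho/\sqrt N$ with probability at least $3/4$.

There are at most $5^{\binom N2}$ MAGs over $V$. One at distance more than $N^{-1/2}$ from $\mathcal G^R$ agrees with it on $\mathcal L$ with probability at most $e^{-N^2}$. Moreover, $5^{\binom N2}e^{-N^2}\le1/4$.

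So each ideal run ends within $21\rho/\sqrt N$ of $\mathcal G$ with probability at least $1/2$. At least one of the $J$ runs does so, except with probability $\delta/3$.

*Decoding.* Condition on all sets $R$ and lists $\mathcal L$. The queries of the ideal runs are then fixed and do not depend on the table. They involve at most $JqN^2/2$ blocks, counted with repetition. Each has size at least $2^{\rho-2}\ge\max\{t,4k/\gamma\}$.

Consider one block. By Hoeffding's inequality, the independent errors affect at most a fraction $1/2-3\gamma/4$ of it, except with probability $e^{-t\gamma^2/8}$. The adversary adds at most $\gamma/4$. Given this, fewer than half of the $t$ sampled answers are wrong, except with probability $e^{-t\gamma^2/2}$.

By the choice of $t$, these exceptional events have total probability at most $\delta/3$. Outside them, Theorem 4.5 and induction on the queries show that the actual runs coincide with the ideal ones.

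*Selection.* For a sound graph,
$$d_{s/c}(\mathcal G,\mathcal H_j)=\mu(\mathcal C_{sep}(\mathcal G))-\mu(\mathcal C_{sep}(\mathcal H_j)).$$
Except with probability $\delta/3$, the final step therefore loses at most $2/\sqrt N\le\rho/\sqrt N$ against the best run. By Hoeffding's inequality, it needs $O(N\log(J/\delta))$ samples per graph.

The number of tests is at most $Jq\binom{\rho+2}2t$, and all other steps take polynomial time. ∎

For Remark 4.3, each block is a disjoint union of subcubes of dimension $j$. Its error fraction is thus at most $1/2-\gamma$, and the same proof applies.

## C THE FITTING ALGORITHM

We now prove Proposition 4.9. Queries, closed sets and the relation $\rightsquigarrow$ all refer to $\mathcal G$.

**The State.** Let $h(v)=N$ if $v\rightsquigarrow\emptyset$, that is, if $v$ is an ancestor of a selection node. Otherwise let $h(v)$ be the number of observed proper descendants of $v$.

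Fit maintains integer *levels* $\lambda(v)\le h(v)$, initially zero, and a family $\mathcal W$ of closed sets, initially empty. It lists the nodes by decreasing level, breaking ties by a fixed numbering.

Write $a\preceq b$ if every set in $\mathcal W$ that contains $b$ also contains $a$. This is a preorder, and
$$a\rightsquigarrow\{b\}\quad\Longrightarrow\quad a\preceq b.\tag{1}$$
Write $a<b$ if $a\preceq b$ and either $b\not\preceq a$ or $a$ is listed before $b$. This is a strict partial order. Distinct nodes with $a\preceq b$ are always comparable under $<$.

Let $U$ be the set of nodes of level $N$. They belong to every closed set, so $u<v$ whenever $u\in U$ and $v\notin U$. A *down-set* is a set that contains $U$ and is downward closed under $<$. Let $\downarrow T$ be the smallest down-set containing $T$.

A node $x\in A$ is a *top* of $A$ if $x\notin{\downarrow}(A-x)$. Removing a top from a down-set leaves a down-set. Every down-set is the smallest down-set containing its tops.

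**The Candidate Graph.** In $\mathcal H$, join $a$ and $b$ if they are connected in $\mathcal G$ given ${\downarrow}\{a,b\}$. Put a tail at $a$ if $a\in{\downarrow}\{b\}$ and an arrowhead otherwise, and likewise at $b$.

Thus edges inside $U$ are undirected, other edges between comparable nodes point upwards, and edges between incomparable nodes are bidirected. In particular, $\mathcal H$ is ancestral.

Call $a,b\in A$ *linked in $A$* if they are joined by a walk of $\mathcal H$ within $A$ whose interior visits are all colliders. An $S$-open walk of $\mathcal H$ between $a$ and $b$ stays within ${\downarrow}(S\cup\{a,b\})$. So for a down-set $A$, two of its nodes are connected in $\mathcal H$ given $A$ exactly when they are linked in $A$.

**Corrections.** The state is changed in two ways.

1. *A top $v$ of some set $T$ is found to satisfy $v\rightsquigarrow T$.* Increase $\lambda(v)$ by one.
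2. *A closed set $W$ is found that is not a down-set.* Add it to $\mathcal W$.

The first correction preserves $\lambda\le h$. If $v\rightsquigarrow\emptyset$, this holds because $v\notin U$. Otherwise $v$ is a proper ancestor of some $u\in T-v$, and $h(u)<h(v)$. By (1) we have $v\preceq u$, whereas $v\not<u$. Hence $u$ is listed before $v$, and $\lambda(v)\le\lambda(u)\le h(u)<h(v)$.

In the second correction, $U\subseteq W$, so there are $w<u$ with $u\in W$ and $w\notin W$. The relation $w\preceq u$ is then lost permanently. Altogether there are fewer than $2N^2$ corrections.

A *counterexample* is a statement $(a,b,S)$ that is a separation of $\mathcal G$ and a connection of $\mathcal H$. Its *span* is ${\downarrow}(S\cup\{a,b\})$. It is *saturated* if its span equals $S\cup\{a,b\}$. We show that every counterexample leads to a correction.

**Lemma C.1.** *If distinct nodes $a,b$ of a down-set $A$ are not linked in $A$, then $a\bowtie_{\mathcal G}b\mid A$.*

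*Proof.* We use induction on $|A|$ and, for fixed $A$, on the number of non-tops among $a,b$. If $A$ has no top outside $\{a,b\}$, then $A={\downarrow}\{a,b\}$. The claim holds because $a,b$ are non-adjacent.

Otherwise let $x$ be another top. All edges of $\mathcal H$ within $A$ that meet $x$ have an arrowhead at $x$. So $x$ is not linked to both $a$ and $b$; say it is not linked to $a$. Put $S=A\setminus\{a,b,x\}$. Induction in $A-x$ gives $a\bowtie_{\mathcal G}b\mid S$.

We also have $a\bowtie_{\mathcal G}x\mid S$. If $b$ is a top, this follows by induction in $A-b$. If not, the second induction gives $a\bowtie_{\mathcal G}x\mid S+b$, and Lemma B.1(i) removes $b$.

Lemma B.1(i) now gives $a\bowtie_{\mathcal G}b\mid S+x$. ∎

**Lemma C.2.** *From a counterexample, $O(N)$ queries produce a correction or a saturated counterexample whose span is contained in the original span.*

*Proof.* Keep an $S$-open walk $\omega$ of $\mathcal H$ from $a$ to $b$ without interior visits to $a$ or $b$. While the span contains a node $w\notin S\cup\{a,b\}$, query $(w,a,S)$ and $(w,b,S)$.

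If both are connections, compute the closed set of Lemma B.2(i) with $O(N)$ queries. It contains $S\cup\{a,b\}$ but not $w$. It is therefore not a down-set, and we have a correction.

Otherwise, say $w\bowtie_{\mathcal G}b\mid S$. If $\omega$ avoids $w$, add $w$ to $S$. The result is a counterexample by Lemma B.1(i). If $\omega$ visits $w$, replace $a$ by $w$, and $\omega$ by its part from the last visit to $w$. This is again a counterexample.

The span never grows. Each step enlarges $S$ or reduces the number of distinct nodes on $\omega$, so there are at most $2N$ steps. ∎

**Lemma C.3.** *From a saturated counterexample with span $A$, one obtains either a counterexample with smaller span using $O(N)$ queries, or a correction using $O(N^2)$ queries.*

*Proof.* We have $a\bowtie_{\mathcal G}b\mid A$. Take a shortest walk $\omega$ linking $a$ and $b$ in $A$. It repeats no node.

*Step 1: reduction to $A={\downarrow}\{a,b\}$.* Suppose that $A$ has a top $x\notin\{a,b\}$.

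If $x$ is not on $\omega$, query $a,b$ given $A-x$. A separation is a counterexample with smaller span. A connection gives $x\rightsquigarrow A$ by Lemma B.3, which is a correction.

If $x$ is on $\omega$, query $x,a$ and $x,b$ given $A$. Two connections give a correction by Lemma B.2(ii). Otherwise continue with a separated pair and the corresponding shorter part of $\omega$.

Unless we have finished, after at most $N$ steps we reach $A={\downarrow}\{a,b\}$.

*Step 2: choosing two nodes $x,y$.* Now $a,b$ are non-adjacent in $\mathcal H$, so $\omega=(a,s_1,\dots,s_j,b)$ with $j\ge1$. The arrowheads give $s_1\notin{\downarrow}\{a\}$ and $s_j\notin{\downarrow}\{b\}$. Hence $s_1<b$ and $s_j<a$.

It follows that $b\notin{\downarrow}\{a\}$ and $a\notin{\downarrow}\{b\}$. So $a,b$ are tops of $A$, and $A^\circ=A\setminus\{a,b\}$ is a down-set. Since $s_1<b$, we also have $a\notin{\downarrow}\{s_1\}$. Thus the first edge of $\omega$ is bidirected, and so is the last by symmetry. In particular, $s_1\not\preceq a$ and $s_j\not\preceq b$.

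Let $K$ be the set of nodes reachable from $s_1$ along bidirected edges of $\mathcal H$ within $A^\circ$. It contains all $s_i$ and is disjoint from $U$. Put
$$F=K\cup\mathrm{pa}_{\mathcal H}(K)\subseteq A^\circ.$$
Choose maximal elements $x\ge s_1$ and $y\ge s_j$ of $K$. Then
$$x\not\preceq a,\qquad y\not\preceq b.\tag{2}$$
Consequently $x$ is a top of $F+a$, and $y$ is a top of $F+b$. Every $w\in A$ satisfies $w\preceq a$ or $w\preceq b$, so
$$\text{no }w\in A\text{ satisfies both }x\preceq w\text{ and }y\preceq w.\tag{3}$$

*Step 3: the queries.* Given $F$, query $x$ against every other node of $F+a$, and $y$ against every other node of $F+b$. These statements are connections of $\mathcal H$, through walks whose interior visits are colliders in $K$. If one is a separation of $\mathcal G$, it is a counterexample with span inside $A-b$ or $A-a$, and we are done.

Otherwise query, given $F$, all pairs inside $F+a$ and all pairs inside $F+b$. A separated pair inside $F+a$ does not contain $x$, and $x$ is connected to both of its nodes. Lemma B.2(ii) then gives $x\rightsquigarrow F+a$, which is a correction. A separated pair inside $F+b$ gives a correction for $y$ in the same way.

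*Step 4: some queried pair is separated.* Suppose not. Among the descendants of $x$ in $\mathcal G$ that lie in $F$, including $x$ itself, choose $x^*$ without a proper descendant in $F$. Choose $y^*$ likewise for $y$. By (1) and (3), $x^*\ne y^*$.

By (1) and (2), $x^*\not\rightsquigarrow\{a\}$, and hence $x^*\not\rightsquigarrow F+a$. By $(*)$, every $F$-open walk of $\mathcal G$ from $x^*$ to another node of $F+a$ starts with an arrowhead at $x^*$. The same holds for $y^*$ and $F+b$.

We can therefore join $F$-open walks from $a$ to $x^*$, from $x^*$ to $y^*$, and from $y^*$ to $b$ into one $F$-open walk. Since $a\bowtie_{\mathcal G}b\mid A^\circ$, it has a non-collider $w\in A^\circ\setminus F$.

The part between $w$ and the junction at $x^*$ has an arrowhead at $x^*$. If $x^*\ne x$, extend it by an $F$-open walk from $x^*$ to $x$. This shows that $w$ is connected to $x$ in $\mathcal G$ given $F$. In the same way, $w$ is connected to $y$.

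By (3) and symmetry, assume $x\not\preceq w$. Then
$$A'=\{u\in A^\circ:x\not<u\}$$
is a down-set that contains $F+w$ and has $x$ as a top. A walk linking $x$ to another node in $A'$ starts with an arrowhead at $x$. Its interior nodes therefore lie in $K$, and its other endpoint lies in $F$. By Lemma C.1,
$$x\bowtie_{\mathcal G}u\mid A'\qquad\text{for all }u\in A'\setminus F.$$
But an $F$-open walk from $x$ to $w$, stopped at its first node in $A'\setminus F$, is $A'$-open. This is a contradiction. ∎

**Proof of Proposition 4.9.** Query all statements of $\mathcal L$ once, and then repeat the following round.

1. Build $\mathcal H$ with $\binom N2$ queries.
2. Look for a counterexample in $\mathcal L$ and among the statements $(a,b,{\downarrow}\{a,b\}\setminus\{a,b\})$ with $a,b$ non-adjacent in $\mathcal H$. If there is none, return $\mathcal H$.
3. Otherwise alternate Lemmas C.2 and C.3 until a correction is found, and apply it.

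The span can shrink at most $N$ times, so a round uses $O(N^2)$ queries. There are at most $2N^2$ rounds. All other work consists of polynomial-time computations on the state and on $\mathcal H$.

On return, every non-adjacent pair of $\mathcal H$ has a common separator in $\mathcal G$ and $\mathcal H$. Thus $\mathcal H$ is maximal, and it is sound for $\mathcal G$ by Theorem 4.8. Soundness and the absence of counterexamples in $\mathcal L$ show that the two graphs agree on $\mathcal L$. ∎
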